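# A Generalized Entropy Criterion for Interpolation with Degree Constraint in Complete Pick Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend the entropy theory of Nevanlinna–Pick interpolation with degree constraint from the Hardy space to all separable normalized complete Pick spaces, including the Dirichlet and Drury–Arveson spaces. The data are a coinvariant subspace $K$ and a strict contraction on $K$ commuting with the compressed multipliers. For each free outer $\sigma\in K$, a weighted entropy has a unique maximizer among the scalar contractive interpolants. This maximizer is a quotient of two elements of $K$ with prescribed spectral factor $\sigma$. The maximizers are exactly the interpolants that have a lossless embedding over $K$. In the Hardy space this is the usual degree constraint; in other spaces it can be stronger than being a quotient. For finitely many distinct nodes there is a finite-dimensional convex dual problem, strictly convex for interior weights.

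## 1. Introduction

Let $H$ be a separable Hilbert space of functions on a set $X$ with a *normalized complete Pick kernel*
$$k(x,x')=\frac1{1-\langle u(x),u(x')\rangle},\tag{1.1}$$
where $u$ maps $X$ injectively into the open unit ball of $\ell^2$ and $u(x_0)=0$. Take distinct nodes $x_0,\dots,x_n$ and values $w_0,\dots,w_n$, and let $K$ be the span of the kernel functions $k_{x_j}=k(\cdot,x_j)$. We want to describe all functions $f$ such that

(i) $f(x_j)=w_j$ for $j=0,\dots,n$;

(ii) $f$ is a contractive multiplier of $H$;

(iii) $f$ has a *lossless embedding over $K$*: there are a multiplier $g$ and a nonzero $y\in K$ such that the column $(f,g)$ is a contractive multiplier, $fy,gy\in K$, and $\|fy\|^2+\|gy\|^2=\|y\|^2$.

Conditions (i) and (ii) can be met exactly when the Pick matrix $[(1-w_i\bar w_j)k(x_i,x_j)]$ is positive semidefinite [1]. We assume that it is positive definite. Condition (iii) is the degree constraint. It forces $f$ to be a quotient of two elements of $K$. In the Hardy space $H^2$, by the Fejér–Riesz theorem, a function satisfying (ii) satisfies (iii) if and only if it is rational of degree at most $n$.

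For $H^2$ the problem is well understood. Georgiou [10] proved by degree theory that the spectral zeros of an interpolant can be assigned freely. Uniqueness was proved in [11]. Byrnes, Georgiou and Lindquist [5, Theorems 4.1 and 4.5] showed that each strictly positive real solution maximizes a weighted entropy and can be found from a convex dual problem. With Megretski [6], they extended the parameterization and the entropy criterion to Sarason's setting [15], in which $K$ is any coinvariant subspace of $H^2$ and the weight may vanish on the circle. That is the closest predecessor of our result. There are also extensions to generalized moment problems [7] and to matrix interpolants with scalar weights [4]. With matrix weights uniqueness can fail [16]. All of this work uses integrals of a spectral density.

Beyond $H^2$, commutant lifting gives the existence of interpolants [3], and Popescu [14] constructed a maximal entropy solution in Fock space and on the ball. His entropy has no weight, so it selects a single interpolant. To our knowledge, no weighted criterion or parameterization by spectral factors has been given in this setting.

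We prove both for every kernel (1.1) and every coinvariant subspace, with strictly contractive data. The obstacle is that the norm of $H$ is in general not an integral of $|y|^2$. Thus there is no spectral density, and the pointwise concavity of the logarithm, on which [5, 6] rest, is unavailable. We replace outer functions by the free outer functions of Aleman, Hartz, McCarthy and Richter [2], which build on a factorization of Jury and Martin [13]. We then deduce uniqueness and concavity from Hartz's column–row theorem [12].

One limitation should be stated at once. Outside $H^2$, a contractive quotient of two elements of $K$ need not satisfy (iii); see Section 7. Our parameterization is complete for the class defined by (iii).

Section 2 gives examples and Section 3 fixes notation. The main results are stated in Section 4. Section 5 proves existence and uniqueness, and Section 6 treats the entropy and the dual problem. Section 7 works out a case in closed form. Two lemmas are proved in the appendix.

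## 2. Motivating examples

**Example 1: Several variables.** The Drury–Arveson space $H^2_d$ on the unit ball of $\mathbb C^d$ has kernel $1/(1-\langle z,z'\rangle)$. With $x_0=0$, a quotient of two elements of $K$ is a quotient of two polynomials of degree at most $n$ in $d$ variables. Thus (iii) produces rational interpolants whose degree is bounded independently of $d$. One may also let $K$ be the polynomials of degree at most $n$. The data are then Taylor coefficients at the origin, as in the Carathéodory–Fejér problem.

**Example 2: Gain in a weighted norm.** The Dirichlet space, with norm $\|y\|^2=\sum(m+1)|y_m|^2$, has the kernel $-(z\bar z')^{-1}\log(1-z\bar z')$, which is of the form (1.1) [1]. Condition (ii) bounds the gain of a filter $f$ when late samples are weighted more heavily than early ones. A bound on $|f|$ does not suffice for this. Condition (iii) makes $f$ a quotient of two combinations of $n+1$ fixed functions.

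## 3. Preliminaries and notation

Write $M_\varphi$ for multiplication by $\varphi$ and $\|\varphi\|_M$ for its norm. The kernel functions are linearly independent multipliers, and $k_{x_0}=1$. A tuple $\Phi=(\varphi_1,\dots,\varphi_m)$ is a *contractive column* if $\sum\|\varphi_ih\|^2\le\|h\|^2$ for all $h\in H$.

Bounded sequences in $H$ converge weakly if and only if they converge pointwise. Every sequence of contractive columns of length $m$ has a subsequence converging pointwise to a contractive column.

For $y=(y_1,\dots,y_m)\in H^m$, define a functional on the multipliers by
$$P_y(\varphi)=\sum_i\langle\varphi y_i,y_i\rangle .$$
It plays the role of $\sum|y_i|^2$ on the circle. A nonzero $h\in H$ is *free outer* if $|y(x_0)|\le|h(x_0)|$ for every $y\in H$ with $P_y=P_h$. Let $\mathcal O$ be the set of free outer functions with $h(x_0)>0$, with the norm topology. It contains $1$. In $H^2$, free outer means outer.

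We quote two theorems.

**Theorem 3.1** ([13, Theorem 1.1]; [2, Theorems 1.4, 1.5, 6.3, 12.1]). *Free outer functions are cyclic for the multipliers, and hence have no zeros. For each nonzero $y\in H^m$ there is exactly one function $\operatorname{out}(y)\in\mathcal O$ with $P_{\operatorname{out}(y)}=P_y$. Moreover, $y/\operatorname{out}(y)$ is a contractive column.*

**Theorem 3.2** ([12, Theorem 1.2]). *A contractive column is also a contractive row, that is, $\sum\|M_{\varphi_i}^*h\|^2\le\|h\|^2$ for all $h\in H$.*

We also use three elementary facts. First, if $\Phi$ is a contractive column, $y=\Phi h$ and $\|y\|\ge\|h\|$, then $M_\Phi^*M_\Phi h=h$. Therefore
$$h=M_\Phi^*y,\qquad P_y=P_h.\tag{3.1}$$
Second, a contractive column with $|\Phi(x_0)|=1$ is constant, since $\Phi(x_0)$ is the projection of $\Phi\cdot1$ onto the constants.

Third, if $\theta$ is a contractive multiplier with $\theta(x_0)\ge0$, then
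$$|1-\theta(x)|\le\frac{1+|u(x)|}{1-|u(x)|}\,\bigl(1-\theta(x_0)\bigr).\tag{3.2}$$
Indeed, the Pick matrix at $x_0,x$ gives $|\theta(x)-\theta(x_0)|\le|u(x)|\,|1-\theta(x_0)\theta(x)|$, and the last factor is at most $1-\theta(x_0)+|1-\theta(x)|$.

The next two lemmas are proved in the appendix.

**Lemma 3.3.** *Let $y_j\to y$ weakly in $H^m$, with $y_j\ne0$, and suppose that some component of $y$ is free outer.*

(a) *If $\operatorname{out}(y_j)\to h$ weakly and $\|h\|\le\|y\|$, then $h=\operatorname{out}(y)$.*

(b) *If $y_j\to y$ in norm, then $\operatorname{out}(y_j)\to\operatorname{out}(y)$ in norm.*

**Lemma 3.4.** *If $\sigma\in\mathcal O$, $y_1,y_2\in H$ and $y_1y_2=\sigma^2$, then $\|y_1\|\,\|y_2\|\ge\|\sigma\|^2$.*

Lemma 3.4 is closely related to the weak product factorization in [2, Theorem 1.11], and we claim no novelty for it.

We now state the interpolation problem in its general form. Let $K\ne\{0\}$ be a closed subspace of $H$ that is *coinvariant*, meaning invariant under every $M_\varphi^*$. Let $\Pi_K$ be the orthogonal projection onto $K$, and put $S_\varphi=\Pi_KM_\varphi|_K$. By (3.1), $\operatorname{out}(y)\in K$ for every nonzero $y\in K^m$.

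*Throughout, $T$ is an operator on $K$ with $\|T\|<1$ that commutes with every $S_\varphi$.* An *interpolant* is a contractive multiplier $f$ with $S_f=T$. Condition (iii) is read as before. The problem of Section 1 is the case
$$K=K_n:=\operatorname{span}\{k_{x_0},\dots,k_{x_n}\},\qquad T^*k_{x_j}=\bar w_jk_{x_j}.$$
There, $\|T\|<1$ says that the Pick matrix is positive definite.

Finally, for a contractive multiplier $f$, put
$$N_T(y)=\|y\|^2-\|Ty\|^2,\qquad N_f(y)=\|y\|^2-\|fy\|^2 .$$
These are bounded nonnegative quadratic forms on $K$ and $H$, so they are weakly lower semicontinuous.

## 4. A generalized entropy criterion in complete Pick spaces

Let $\sigma\in\mathcal O$ and let $f$ be a contractive multiplier. Proposition 5.2, applied with $K=H$ and $T=\sqrt t\,M_f$, shows that for $0\le t<1$ there is a unique $\alpha_t\in\mathcal O$ with
$$P_{\alpha_t}-tP_{f\alpha_t}=P_\sigma ,\tag{4.1}$$
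and that $\alpha_t$ is continuous in $t$. We define the *generalized entropy gain*
$$\mathbb I_\sigma(f)=-\int_0^1\|f\alpha_t\|^2\,dt\ \in[-\infty,0].\tag{4.2}$$
In $H^2$, equation (4.1) reads $|\alpha_t|^2=|\sigma|^2/(1-t|f|^2)$. Integrating in $t$ gives the entropy of [6]:
$$\mathbb I_\sigma(f)=\frac1{2\pi}\int_{-\pi}^{\pi}|\sigma|^2\log(1-|f|^2)\,d\vartheta .$$

**Theorem 4.1.** *For each $\sigma\in\mathcal O\cap K$, the functional $\mathbb I_\sigma$ has a unique maximizer $f$ among all interpolants, and the maximum is finite. This maximizer has a unique representation*
$$f=\frac ba,\qquad a\in\mathcal O\cap K,\quad b\in K,\qquad P_a-P_b=P_\sigma .\tag{4.3}$$
*Conversely, an interpolant of the form (4.3) is the maximizer. Every interpolant $f'$ satisfies*
$$\mathbb I_\sigma(f')\le\mathbb I_\sigma(f)-\|(f'-f)a\|^2 .\tag{4.4}$$

**Corollary 4.2 (Assignability of the spectral factor).** *As $\sigma$ ranges over $\mathcal O\cap K$, the maximizers are exactly the interpolants satisfying* (iii). *The map $\sigma\mapsto(a,b)$ is injective, and $(a,b)$ depends continuously on $(\sigma,T)$ in norm.*

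As in $H^2$, different pairs $(a,b)$ may have the same quotient.

For $H=H^2$, Theorem 4.1 gives the parameterization and the entropy criterion of [6]. To recover [5, Theorem 4.1], take $K=K_n$, invert the variable, and put $F=(1+f)/(1-f)$. Then $F=B/A$ with $A=(a-b)/\sqrt2$ and $B=(a+b)/\sqrt2$, and $A\bar B+B\bar A=|\sigma|^2$. The mean of $|\sigma|^2\log(F+\bar F)$ differs from $\mathbb I_\sigma(f)$ by a constant depending only on $\sigma$ and the data.

We turn to the dual problem, for which $K=K_n$. If $y=\sum s_jk_{x_j}$, then
$$P_y(\varphi)=\sum_{j=0}^nq_j(y)\varphi(x_j),\qquad q_j(y):=\bar s_j\,y(x_j).$$
Since multipliers take arbitrary values at the nodes, $P_y$ and $q(y)$ determine each other. Put
$$\mathcal Q=\{q(y):y\in K_n,\ y\neq0\}.$$
By Theorem 3.1, $\mathcal Q$ is a convex cone, and each $q\in\mathcal Q$ equals $q(a_q)$ for exactly one $a_q\in\mathcal O\cap K_n$. The cone lies in the real $(2n+1)$-dimensional space $\{q:\sum q_j\in\mathbb R\}$. It has interior there, because the derivative of $y\mapsto q(y)$ at $y=1$ is onto that space. In $H^2$ the interior corresponds to the strictly positive weights used in [5].

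We also need a logarithm. By Lemma 3.3(b), the map $(s,a)\mapsto\operatorname{out}(\sqrt{1-s},\sqrt s\,a)$ is a homotopy contracting $\mathcal O$ to the function $1$. Hence, for each $x$, there is a unique continuous branch $a\mapsto\log a(x)$ on $\mathcal O$ with $\log1=0$. For $\sigma\in\mathcal O\cap K_n$ and $a\in\mathcal O$, set
$$E_\sigma(a)=2\operatorname{Re}\sum_{j=0}^nq_j(\sigma)\log a(x_j).$$
In $H^2$ this is the mean of $|\sigma|^2\log|a|^2$ over the circle.

**Theorem 4.3.** *Let $K=K_n$ and $\sigma\in\mathcal O\cap K_n$, and let $f=b/a$ be the maximizer in Theorem 4.1. The functional*
$$\mathbb J_\sigma(q)=N_T(a_q)-E_\sigma(a_q)$$
*is convex on $\mathcal Q$ and attains its minimum at $q(a)$. Moreover,*
$$\mathbb I_\sigma(f)=E_\sigma(\sigma)-E_\sigma(a)=\min_{\mathcal Q}\mathbb J_\sigma+E_\sigma(\sigma)-\|\sigma\|^2.\tag{4.5}$$
*If $q(\sigma)$ is an interior point of $\mathcal Q$, then $\mathbb J_\sigma$ is strictly convex, and so $q(a)$ is its only minimizer.*

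For $H^2$, writing the dual functional in terms of the spectral factor goes back to Enqvist [9]. A different approach, through a Riccati-type equation, is developed in [8].

## 5. Existence and uniqueness

For $a,\sigma\in\mathcal O$ and $b\in H$, the equation $P_a-P_b=P_\sigma$ says that $a=\operatorname{out}(b,\sigma)$. In that case $(b/a,\sigma/a)$ is a contractive column, and $\|a\|^2=\|b\|^2+\|\sigma\|^2$.

**Lemma 5.1.** *Let $\sigma\in\mathcal O$. For $i=1,2$, let $a_i=\operatorname{out}(b_i,\sigma)$ and $f_i=b_i/a_i$. Then*
$$\bigl(\|f_1a_2\|^2-\|f_2a_2\|^2\bigr)+\bigl(\|f_2a_1\|^2-\|f_1a_1\|^2\bigr)\le0.\tag{5.1}$$
*If $f_1=f_2$, then $a_1=a_2$.*

*Proof.* Put $g_i=\sigma/a_i$. Since $(f_1,g_1)$ is contractive,
$$\|g_1a_2\|^2\le\|a_2\|^2-\|f_1a_2\|^2=\|\sigma\|^2+\|f_2a_2\|^2-\|f_1a_2\|^2.$$
The same holds with the indices exchanged. On the other hand, $(g_1a_2)(g_2a_1)=\sigma^2$, so Lemma 3.4 gives
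$$\|g_1a_2\|^2+\|g_2a_1\|^2\ge2\|\sigma\|^2 .$$
Adding the two upper bounds proves (5.1).

If $f_1=f_2$, these inequalities force $\|g_1a_2\|=\|\sigma\|$. Thus $(f_1,g_1)$ preserves the norm of $a_2$, and (3.1) gives $P_{g_1a_2}=P_{a_2}-P_{b_2}=P_\sigma$. By Theorem 3.1, $a_2/a_1=g_1a_2/\sigma$ is a contractive multiplier. By symmetry, so is its reciprocal. Its value at $x_0$ is therefore $1$, and so it is identically $1$. $\square$

**Proposition 5.2.** *For each $\sigma\in\mathcal O\cap K$ there is exactly one $a\in\mathcal O\cap K$ with $P_a-P_{Ta}=P_\sigma$. The function $f=Ta/a$ is an interpolant, and $a$ depends continuously on $(\sigma,T)$ in norm.*

*Proof. Existence.* We use a Galerkin approximation. Let $L_1\subset L_2\subset\cdots$ be finite-dimensional subspaces with dense union in $K$. Put $R^2=\|\sigma\|^2/(1-\|T\|^2)$. The map
$$v\mapsto\Pi_{L_j}\operatorname{out}(Tv,\sigma)$$
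is continuous on $L_j$ by Lemma 3.3(b). It preserves the closed ball of radius $R$, since $\|\operatorname{out}(Tv,\sigma)\|^2=\|Tv\|^2+\|\sigma\|^2$. By Brouwer's theorem it has a fixed point $v_j$ in that ball.

Put $a_j=\operatorname{out}(Tv_j,\sigma)\in K$, so that $v_j=\Pi_{L_j}a_j$. Along a subsequence, $a_j\to a\in K$ weakly, and then $v_j\to a$ weakly as well. We have
$$N_T(v_j)\le\|a_j\|^2-\|Tv_j\|^2=\|\sigma\|^2 .$$
Hence $N_T(a)\le\|\sigma\|^2$, that is, $\|a\|\le\|(Ta,\sigma)\|$. Lemma 3.3(a) gives $a=\operatorname{out}(Ta,\sigma)$.

*Interpolation.* Let $a$ be any solution. Then $f=Ta/a$ is contractive. Since $\Pi_KM_\varphi=S_\varphi\Pi_K$, every multiplier $\varphi$ satisfies
$$S_f\Pi_K(\varphi a)=\Pi_K(\varphi\,Ta)=S_\varphi Ta=T\,\Pi_K(\varphi a).$$
As $a$ is cyclic, $S_f=T$.

*Uniqueness.* If $f$ is the interpolant just obtained and $f'$ is any interpolant, then $\Pi_K(f'a)=Ta=fa$. Thus
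$$\|f'a\|^2-\|fa\|^2=\|(f'-f)a\|^2.\tag{5.2}$$
For two solutions $a_1,a_2$, inequality (5.1) therefore becomes
$$\|(f_1-f_2)a_2\|^2+\|(f_1-f_2)a_1\|^2\le0 .$$
So $f_1=f_2$, and Lemma 5.1 gives $a_1=a_2$.

*Continuity.* Let $(\sigma_j,T_j)\to(\sigma,T)$, with corresponding solutions $a_j$ and $a$. The $a_j$ are bounded, and $N_T(a_j)\to\|\sigma\|^2=N_T(a)$. By Lemma 3.3(a), every weak limit point $h$ satisfies $h=\operatorname{out}(Th,\sigma)$, so $h=a$. Since $N_T^{1/2}$ is an equivalent Hilbert norm on $K$, weak convergence and convergence of the norms give $a_j\to a$. $\square$

## 6. The convex optimization problem

For $a_0,a_1\in\mathcal O$ and $0\le t\le1$, put
$$a_t=\operatorname{out}\bigl(\sqrt{1-t}\,a_0,\sqrt t\,a_1\bigr),\qquad\text{so that}\quad P_{a_t}=(1-t)P_{a_0}+tP_{a_1}.\tag{6.1}$$
This path is continuous by Lemma 3.3(b). Write $(\sqrt{1-t}\,a_0,\sqrt t\,a_1)=(\theta_0,\theta_1)a_t$, where the column $(\theta_0,\theta_1)$ is contractive. If $a_0,a_1\in K$, then
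$$(1-t)\|Ta_0\|^2+t\|Ta_1\|^2=\sum_i\|S_{\theta_i}Ta_t\|^2\le\|Ta_t\|^2 .$$
The same argument applies with $K=H$ and $M_f$ in place of $T$. Since $\|a_t\|^2$ is affine in $t$,
$$N(a_t)\le(1-t)N(a_0)+tN(a_1)\qquad\text{for }N=N_T\text{ and for }N=N_f.\tag{6.2}$$

In the next two propositions, $\sigma\in\mathcal O\cap K_n$ and $\tau(r):=\sum_jq_j(\sigma)r(x_j)$. Note that $\tau(r)=\langle r\sigma,\sigma\rangle$ for every function $r$ with $r\sigma\in H$.

**Proposition 6.1.** *The function $t\mapsto E_\sigma(a_t)$ is concave on $[0,1]$. If $a_0\ne a_1$, then $c(t):=\log a_t(x_0)$ is strictly concave.*

*Proof.* Let $\Delta$ denote the centered second difference at $t$ with step $h>0$, where $t\pm h\in[0,1]$. By (6.1), $a_t=\operatorname{out}(a_{t-h},a_{t+h})/\sqrt2$. Put $\varphi_\pm=a_{t\pm h}/a_t$. Then $(\varphi_-,\varphi_+)/\sqrt2$ is a contractive column. By Theorem 3.2, $(\varphi_+,\varphi_-)/\sqrt2$ is a contractive row. Their product
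$$\theta=\varphi_+\varphi_-=\frac{a_{t+h}\,a_{t-h}}{a_t^2}$$
is therefore a contractive multiplier.

In particular, $\Delta c=\log\theta(x_0)\le0$. Equality forces $\varphi_\pm(x_0)=1$. The column is then constant, so $a_{t-h}=a_{t+h}$ and $a_0=a_1$. This proves the second assertion.

By (3.2), $|\theta(x_j)-1|\le C|\Delta c|$, where $C$ depends only on the nodes. The number $\Delta\log a_t(x_j)$ is a logarithm of $\theta(x_j)$. By uniform continuity it tends to $0$ as $h\to0$, uniformly in $t$. So for small $h$ it is the principal logarithm, and it equals $\theta(x_j)-1+O(|\Delta c|^2)$. Since $\operatorname{Re}\tau(\theta-1)=\operatorname{Re}\langle\theta\sigma,\sigma\rangle-\|\sigma\|^2\le0$, we obtain
$$\Delta E_\sigma(a_t)\le C'|\Delta c|^2 ,$$
with $C'$ independent of $t$ and $h$.

Fix $\eta>0$. For all sufficiently small $h$, uniformly in $t$, the right side is at most $\eta|\Delta c|=-\eta\,\Delta c$. Thus the continuous function $E_\sigma(a_t)+\eta c(t)$ has nonpositive second differences for small steps, and so it is concave. Let $\eta\to0$. $\square$

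**Proposition 6.2.** *Let $b\in H$, $a_0=\operatorname{out}(b,\sigma)$ and $f=b/a_0$. Then, for every $a_1\in\mathcal O$,*
$$N_f(a_1)-E_\sigma(a_1)\ \ge\ \|\sigma\|^2-E_\sigma(a_0)=N_f(a_0)-E_\sigma(a_0).\tag{6.3}$$

*Proof.* Put $r_t=a_t/a_0$ and $\gamma=N_f(a_1)-\|\sigma\|^2$. The column $(f,\sigma/a_0)$ is contractive, so (6.2) gives
$$\|r_t\sigma\|^2\le N_f(a_t)\le\|\sigma\|^2+t\gamma.\tag{6.4}$$
Since $\|r_t\sigma-\sigma\|^2\ge0$, it follows that
$$2\operatorname{Re}\tau(r_t-1)\le\|r_t\sigma\|^2-\|\sigma\|^2\le t\gamma.\tag{6.5}$$

Suppose first that $a_0=\operatorname{out}(b',\sqrt\varepsilon)$ for some $b'\in H$ and some constant $\varepsilon>0$. Apply (6.4) with $(b',\sqrt\varepsilon)$ in place of $(b,\sigma)$. This gives
$$r_t(x_0)^2\le\|r_t\|^2\le1+O(t)\qquad(t\to0).$$
The contractive multiplier $\theta_0=\sqrt{1-t}/r_t$ therefore has $1-\theta_0(x_0)=O(t)$. By (3.2), $r_t(x_j)=1+O(t)$ for every $j$. Continuity of the logarithm and (6.5) now give
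$$E_\sigma(a_t)-E_\sigma(a_0)=2\operatorname{Re}\tau(r_t-1)+O(t^2)\le t\gamma+O(t^2).$$
By Proposition 6.1 the left side is at least $t\,(E_\sigma(a_1)-E_\sigma(a_0))$. Dividing by $t$ and letting $t\to0$ proves (6.3) in this case.

In general, put
$$\sigma^\varepsilon=\operatorname{out}(\sigma,\sqrt\varepsilon)\in K_n,\qquad a^\varepsilon=\operatorname{out}(a_0,\sqrt\varepsilon),\qquad f^\varepsilon=b/a^\varepsilon .$$
Then $a^\varepsilon=\operatorname{out}(b,\sigma^\varepsilon)$, so the first case gives
$$N_{f^\varepsilon}(a_1)-E_{\sigma^\varepsilon}(a_1)\ge\|\sigma\|^2+\varepsilon-E_{\sigma^\varepsilon}(a^\varepsilon).$$
Here $E_{\sigma^\varepsilon}(y)=E_\sigma(y)+2\varepsilon\log y(x_0)$. As $\varepsilon\to0$, we have $a^\varepsilon\to a_0$ in norm and $f^\varepsilon a_1\to fa_1$ weakly. Hence $\limsup N_{f^\varepsilon}(a_1)\le N_f(a_1)$, and (6.3) follows. $\square$

For $\sigma\in\mathcal O$ and $\|f\|_M<1$, let $A_f\in\mathcal O$ be the solution of $P_{A_f}-P_{fA_f}=P_\sigma$ given by Proposition 5.2 with $K=H$. Thus $\alpha_t=A_{\sqrt tf}$ in (4.1), and $A_0=\sigma$.

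**Proposition 6.3.** *Let $\sigma\in\mathcal O$ and $\|f\|_M,\|f'\|_M<1$. Then*
$$\mathbb I_\sigma(f')\le\mathbb I_\sigma(f)+\|fA_f\|^2-\|f'A_f\|^2.\tag{6.6}$$
*If $\sigma\in K_n$, then also $\mathbb I_\sigma(f)=E_\sigma(\sigma)-E_\sigma(A_f)$.*

*Proof.* Let $\sigma\in K_n$. By Proposition 6.2,
$$m(f):=\min_{a\in\mathcal O}\,[N_f(a)-E_\sigma(a)]=\|\sigma\|^2-E_\sigma(A_f).$$
Using $A_f$ as a trial function for $f'$ gives
$$m(f')\le m(f)+\|fA_f\|^2-\|f'A_f\|^2 .$$
Apply this in both directions to $\sqrt s\,f$ and $\sqrt t\,f$, where $0\le s<t\le1$:
$$(t-s)\|f\alpha_s\|^2\le m(\sqrt s\,f)-m(\sqrt t\,f)\le(t-s)\|f\alpha_t\|^2 .$$
Since $\alpha_t$ is continuous on $[0,1]$, the derivative of $m(\sqrt t\,f)$ is $-\|f\alpha_t\|^2$. Hence $\mathbb I_\sigma(f)=m(f)-m(0)$, which proves both claims for $\sigma\in K_n$.

For general $\sigma$, choose nodes $x_0,x_1,\dots$ whose kernel functions span a dense subspace. By Lemma 3.3(b), the functions $\sigma_n=\operatorname{out}(\Pi_{K_n}\sigma)\in K_n$ converge to $\sigma$. By Proposition 5.2, the corresponding $A_f$ and $\alpha_t$ converge in norm. The integrands in (4.2) are bounded by $\|\sigma_n\|^2/(1-\|f\|_M^2)$. Dominated convergence gives $\mathbb I_{\sigma_n}(f)\to\mathbb I_\sigma(f)$, and likewise for $f'$. So (6.6) passes to the limit. $\square$

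We can now prove the main results.

*Proof of Theorem 4.1.* Take $a$ and $f=Ta/a$ from Proposition 5.2. If an interpolant has a representation (4.3), then its numerator lies in $K$ and so equals $T$ applied to its denominator. By Proposition 5.2, that representation is $(a,Ta)$. It remains to prove that $\mathbb I_\sigma(f)$ is finite and that (4.4) holds. Since $\|f\|_M$ may equal $1$, this needs a limit.

Let $\alpha_t$ be given by (4.1). Apply (5.1) to the pairs $(a,fa)$ and $(\alpha_t,\sqrt t\,f\alpha_t)$. This gives
$$(1-t)\bigl(\|f\alpha_t\|^2-\|fa\|^2\bigr)\le0 .$$
Hence $\mathbb I_\sigma(f)\ge-\|fa\|^2$, and $\|\alpha_t\|^2=\|\sigma\|^2+t\|f\alpha_t\|^2\le\|a\|^2$.

Let $h$ be a weak limit of $\alpha_t$ along a sequence $t\to1$. Since $N_f(\alpha_t)\le\|\sigma\|^2$, also $N_f(h)\le\|\sigma\|^2$. Lemma 3.3(a) gives $h=\operatorname{out}(fh,\sigma)$, and then Lemma 5.1 gives $h=a$. Together with $\|\alpha_t\|\le\|a\|$, this shows that
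$$\alpha_t\to a\quad\text{in norm as }t\to1.\tag{6.7}$$

For any interpolant $f'$, inequality (6.6) gives
$$\mathbb I_\sigma(\sqrt t\,f')\le\mathbb I_\sigma(\sqrt t\,f)+t\bigl(\|f\alpha_t\|^2-\|f'\alpha_t\|^2\bigr).$$
A change of variable shows that $\mathbb I_\sigma(\sqrt t\,f)$ is given by (4.2) with the integral restricted to $[0,t]$. The same is true for $f'$. Letting $t\to1$ and using (6.7) and (5.2), we obtain (4.4). Since $a$ has no zeros, $f$ is the only maximizer. $\square$

*Proof of Corollary 4.2.* Each maximizer satisfies (iii), with $y=a$ and $g=\sigma/a$.

Conversely, let an interpolant $f$ satisfy (iii) with $g$ and $y$. Write $y=\varphi a$, where $a=\operatorname{out}(y)\in K$ and $\varphi$ is contractive. Then
$$\|fa\|^2+\|ga\|^2\le\|a\|^2=\|\varphi fa\|^2+\|\varphi ga\|^2\le\|fa\|^2+\|ga\|^2 ,$$
so equality holds throughout. By (3.1), the functions $fa=M_\varphi^*(fy)$ and $ga=M_\varphi^*(gy)$ lie in $K$, and $P_a=P_{fa}+P_{ga}$. In particular $fa=Ta$, and $ga\ne0$ because $\|T\|<1$. Thus (4.3) holds with $\sigma=\operatorname{out}(ga)\in K$.

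Finally, $(a,b)$ determines $P_\sigma$ and hence $\sigma$. Continuity is part of Proposition 5.2. $\square$

*Proof of Theorem 4.3.* The paths (6.1) with endpoints in $K_n$ correspond to the line segments of $\mathcal Q$. So $\mathbb J_\sigma$ is convex by (6.2) and Proposition 6.1.

For $q\in\mathcal Q$ we have $\|Ta_q\|=\|\Pi_K(fa_q)\|\le\|fa_q\|$. Proposition 6.2 therefore gives
$$\mathbb J_\sigma(q)\ge N_f(a_q)-E_\sigma(a_q)\ge\|\sigma\|^2-E_\sigma(a)=\mathbb J_\sigma(q(a)).$$
By Proposition 6.3, $\mathbb I_\sigma(\sqrt t\,f)=E_\sigma(\sigma)-E_\sigma(\alpha_t)$. Letting $t\to1$ and using (6.7) proves (4.5).

If $q(\sigma)$ is interior, then $q(\sigma)=q(\sigma')+\varepsilon q(1)$ for some $\varepsilon>0$ and $\sigma'\in\mathcal O\cap K_n$. Hence $E_\sigma(a_t)=E_{\sigma'}(a_t)+2\varepsilon c(t)$, which is strictly concave by Proposition 6.1. $\square$

## 7. An explicit computation

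**Example 1 (continued).** In $H^2_d$, let $K$ be the polynomials of degree at most one. Prescribe $f(0)=0$ and the linear part $\langle z,w\rangle$, where $|w|<1$. Then $T(\beta+\langle z,v\rangle)=\beta\langle z,w\rangle$.

For $y=\beta+\langle z,v\rangle$ with $\beta>0$, the functional $P_y$ is described by the pair $(\beta^2+|v|^2,\ \beta v)$. Since $\operatorname{out}(y)\in K$, it follows that $y$ is free outer exactly when $\beta\ge|v|$.

Take $\sigma=1+\langle z,s\rangle$ with $|s|\le1$. For $a=\beta+\langle z,v\rangle$, equation (4.3) becomes
$$\beta v=s,\qquad(1-|w|^2)\beta^2+|v|^2=1+|s|^2 .$$
The maximizer is therefore
$$f(z)=\frac{\langle z,w\rangle}{1+\langle z,s\rangle/\lambda},$$
where $\lambda=\beta^2$ is the larger root of $(1-|w|^2)\lambda^2-(1+|s|^2)\lambda+|s|^2=0$. As $s$ ranges over the closed unit ball, $s/\lambda$ fills the closed ball of radius $1-|w|$. By Corollary 4.2, these are all the interpolants satisfying (iii).

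This also shows the limitation mentioned in Section 1. For $d=2$ and $0\le\mu<1$, the function $\sqrt{1-\mu^2}\,z_1/(1+\mu z_2)$ is a component of an automorphism of the ball, so it is a contractive multiplier. Hence $\tfrac12z_1/(1+\tfrac34z_2)$ is an interpolant for $w=(\tfrac12,0)$, and it is a quotient of elements of $K$. It does not satisfy (iii), because $\tfrac34>1-|w|$.

## 8. Conclusions

For scalar interpolants and strictly contractive data, the weighted entropy criterion and the parameterization by spectral factors hold in every separable normalized complete Pick space, over every coinvariant subspace. For finitely many distinct nodes, the problem also has a convex dual in $2n+1$ real variables. The column–row property takes the place of the boundary integral in the proofs of uniqueness and concavity. We have not determined whether the dual is strictly convex for weights on the boundary of $\mathcal Q$.

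## Appendix A. Proofs of deferred lemmas

*Proof of Lemma 3.3.* (a) Along a subsequence, the columns $y_j/\operatorname{out}(y_j)$ converge pointwise to a contractive column $\Phi$. Then $y=\Phi h$ and $h(x_0)\ge0$. By (3.1), $P_h=P_y$, so it suffices to show that $h\in\mathcal O$.

Write $y=(y',\sigma)$ with $\sigma$ free outer, and correspondingly $\Phi=(\Phi',g)$. (If $m=1$, the primed terms are absent.) Write $h=\varphi o$, where $o=\operatorname{out}(h)$ and $\varphi$ is contractive. Then
$$\|go\|^2\le\|o\|^2-\|\Phi'o\|^2\le\|y\|^2-\|\varphi\Phi'o\|^2=\|\sigma\|^2 .$$
Since $\sigma=\varphi\cdot go$, (3.1) gives $P_{go}=P_\sigma$. As $\sigma$ is free outer,
$$|(go)(x_0)|\le|\sigma(x_0)|=|\varphi(x_0)|\,|(go)(x_0)| ,$$
and $\sigma(x_0)\ne0$. Thus $|\varphi(x_0)|=1$, and $\varphi$ is constant. Since $\varphi(x_0)\ge0$, we get $\varphi=1$ and $h=o$.

(b) We have $\|\operatorname{out}(y_j)\|=\|y_j\|\to\|y\|$. By (a), the only weak limit point of $\operatorname{out}(y_j)$ is $\operatorname{out}(y)$. Its norm is $\|y\|$, so the convergence is in norm. $\square$

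*Proof of Lemma 3.4.* For $t>0$, put
$$o_t=\operatorname{out}(\sigma,ty_1),\qquad\varphi_t=\sigma/o_t,\qquad\chi_t=ty_1/o_t .$$
From $\|\sigma\|^2=\langle o_t,M_{\varphi_t}^*\sigma\rangle$ we get $\|M_{\varphi_t}^*\sigma\|\ge\|\sigma\|^2/\|o_t\|$. Apply Theorem 3.2 to $(\varphi_t,\chi_t)$:
$$\|M_{\chi_t}^*\sigma\|^2\le\|\sigma\|^2-\frac{\|\sigma\|^4}{\|\sigma\|^2+t^2\|y_1\|^2}\le t^2\|y_1\|^2 .$$
Now $\chi_ty_2=t\sigma^2/o_t=t\varphi_t\sigma$. Therefore
$$|\langle\varphi_t\sigma,\sigma\rangle|=t^{-1}|\langle y_2,M_{\chi_t}^*\sigma\rangle|\le\|y_1\|\,\|y_2\| .$$
By Lemma 3.3(b), $o_t\to\sigma$ as $t\to0$. Hence $\varphi_t\sigma\to\sigma$ weakly, and the left side tends to $\|\sigma\|^2$. $\square$
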